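# On the Coarse Rigidity of Schatten Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Embeddings that only roughly preserve distances are a basic tool for comparing normed spaces. For function spaces the picture is complete: $L_p$ embeds coarsely into $L_q$ exactly when $p\le\max\{2,q\}$. For the Schatten classes $S_p$, the range $p<q$ presents two difficulties: (1) *No construction*: the known embedding acts on coordinates, and matrices have no preferred ones, and (2) *No obstruction*: metric cotype gives no information in this range. We show that the embeddings do not exist unless $p=2$. A soft partition of eigenspaces in the target shows that any embedding is, on average, nearly additive on disjoint matrices. The freedom to change basis in the domain then makes it nearly linear. As a result, $S_p$ embeds coarsely or uniformly into a noncommutative $L_q$ space if and only if it embeds linearly into one, that is, if and only if $p=2$, $p=q$ or $q<p<2$. For $p\neq2$ we also prove that $S_p$ embeds into no Banach lattice of finite cotype, and that none of its snowflakes has a bi-Lipschitz embedding into any $S_q$ with $q<\infty$.

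## 1 Introduction

Nonlinear embeddings transfer results from a well understood space to a more complicated one. They are used in sketching algorithms (Andoni et al., 2015) and in work on the Novikov conjecture (Kasparov & Yu, 2012). Their value comes from being more flexible than linear embeddings. For $p<q$, the space $L_p$ with the metric $\|x-y\|^{p/q}$ embeds isometrically into $L_q$ (Mendel & Naor, 2004), although a linear embedding exists only when $p=2$. Mendel & Naor (2008) introduced metric cotype and completed the classification: $L_p$ embeds coarsely, or uniformly, into $L_q$ if and only if $p\le\max\{2,q\}$.

Much less is known for matrices. Metric cotype still excludes an embedding of $S_p$ into $S_q$ when $p>\max\{2,q\}$ and $q>1$. It is also known that $S_p$ does not embed into Hilbert space when $p<2$. The latter proof represents the distance by a positive definite function, which other targets do not allow. To our knowledge, no case with $p<q$ and $p,q\neq2$ has been decided. This includes whether the trace class $S_1$ embeds coarsely into $S_4$, or even into $L_4$.

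One of our tools also appears in graph learning. Huang et al. (2024) study functions of an eigendecomposition $(V,\lambda)$. Such functions must cope with the ambiguity of the basis $V$ and with the sensitivity of individual eigenspaces. Their remedy is a *soft partition* $V\operatorname{diag}(\phi(\lambda))V^\top$, with $\phi$ continuous and permutation equivariant. It is stable, yet it retains the spectral information.

Our argument has two parts. In the target, we apply such a soft partition to the *increments* of a hypothetical embedding. This moves them into Hilbert space with little loss. In the domain, basis ambiguity becomes a source of equations, because the embedding must be nearly additive along every orthogonal splitting at once.

**Main contributions.** We show that coarse embeddings of Schatten classes can be linearized.

- For $p\ne2$, we turn any coarse or uniform embedding of $S_p$ into a linear embedding into a closely related space. The only requirement is that the target's unit sphere has a stable and expressive encoding in Hilbert space (Theorem 3.1).
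- We determine all $1\le p,q<\infty$ for which $S_p$ embeds coarsely or uniformly into a noncommutative $L_q$ space (Theorem 3.2). In particular, $S_p$ does not embed into $S_q$ when $p<q$ and $p\ne2$.
- For $p\neq2$, we exclude every Banach lattice of finite cotype as a target. We also exclude bi-Lipschitz embeddings of snowflakes of $S_p$, even into $S_p$ itself (Corollary 3.1).

## 2 Preliminaries

**Notation.** Throughout, $1\le p,q,r<\infty$, and normed spaces are regarded as real. The norm $\|X\|_p$ is the $\ell_p$ norm of the singular values, and $\|X\|_F=\|X\|_2$. We write $S_p^n$ for the real $n\times n$ matrices with this norm, and $S_p$ for the infinite-dimensional class. The real and complex classes embed isometrically into each other, so the choice of scalars is immaterial. For a von Neumann algebra $\mathcal M$, the associated noncommutative space is $L_q(\mathcal M)$. Both $L_q$ and $S_q$ are examples.

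**Embeddings.** A map $f$ is a *coarse embedding* if
$$\rho(\|x-y\|)\le\|f(x)-f(y)\|\le\omega(\|x-y\|)$$
for finite nondecreasing functions $\rho,\omega$ with $\rho(t)\to\infty$. It is a *uniform embedding* if it is injective and $f,f^{-1}$ are uniformly continuous. We call $f$ an *$(R,\Lambda)$-gap map* if
$$\|x-y\|\le1\Rightarrow\|f(x)-f(y)\|\le1,\qquad \|x-y\|\ge R\Rightarrow\|f(x)-f(y)\|\ge\Lambda .$$
For every $\Lambda$, rescaling the domain and range of either kind of embedding gives an $(R,\Lambda)$-gap map for some $R$. A *snowflake* of a normed space is the metric $\|x-y\|^\theta$ with $0<\theta<1$.

**Finite representability.** A space $F$ is *finitely representable* in $E$ if its finite-dimensional subspaces embed linearly into $E$ with distortion arbitrarily close to one. Equivalently, $F$ is isometric to a subspace of an ultrapower of $E$.

**Disjointness.** Real matrices $X,Y$ are *disjoint* if $X^\top Y=0$ and $XY^\top=0$. After orthogonal changes of basis on the left and right, they occupy different diagonal blocks.

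## 3 A Linearization of Coarse Embeddings

We first define the property required of the target and obtain it from a soft partition of eigenspaces. We then state the linearization theorem and derive the classification. Proofs are in Appendix A.

### 3.1 Stable and expressive encodings

**Definition 3.1 (Encodability).** Let $0<\alpha<1$ and $K\ge1$. A normed space is *$(\alpha,K)$-encodable* if some map $\Phi$ from its unit sphere to a Hilbert space satisfies
$$K^{-1}\|x-y\|^{1/\alpha}\le\|\Phi(x)-\Phi(y)\|\le K\|x-y\|^{\alpha}.\tag{1}$$
It is *encodable* if this holds for some $\alpha,K$.

The upper bound is Hölder stability, as in Huang et al. (2024). The lower bound is a quantitative form of expressivity.

**Remark 3.1.** Only the sphere is encoded. The whole space need not embed into Hilbert space, so composing an embedding with $\Phi$ gives no contradiction. This is why we encode increments.

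### 3.2 Soft partitions: encodings with dimension-free stability

Let $\|X\|=N(\lambda(X))$ be a norm on Hermitian $d\times d$ matrices, where $N$ is a norm invariant under permutations and sign changes.

**Assumption 3.1.** There are $c>0$ and $a\ge2$ such that the matrix norm and its dual both satisfy $1-\|X+Y\|/2\ge c\|X-Y\|^a$ on their unit spheres.

Under this assumption $N$ is differentiable away from zero. For $X=V\operatorname{diag}(\lambda)V^*$ of norm one, define
$$\Phi(X)=V\operatorname{diag}(\phi(\lambda))V^*,\qquad \phi(\lambda)_i=\operatorname{sgn}(\lambda_i)\sqrt{\lambda_i\,\partial_iN(\lambda)}.\tag{2}$$
Each weight may depend on all the eigenvalues. Since $\phi$ is permutation equivariant, $\Phi(X)$ does not depend on the choice of $V$.

**Proposition 3.1 (Two-sided stability).** Under Assumption 3.1, all $X,Y$ of norm one satisfy
$$2c\,\|X-Y\|^a\le\|\Phi(X)-\Phi(Y)\|_F^2\le4\big(\|X-Y\|/(2c)\big)^{1/a}.$$

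Neither the dimension nor an eigengap appears. For a Schatten norm, (2) is the noncommutative Mazur map, whose sharp Hölder exponents are due to Ricard (2015).

**Proposition 3.2 (Encodable spaces).** The following spaces are encodable:

1. separable unitary ideals whose norm and dual norm satisfy the inequality of Assumption 3.1;
2. Banach lattices of finite cotype;
3. all spaces $L_q(\mathcal M)$, including those with $q=1$.

### 3.3 From stability to linearity

**Theorem 3.1 (Linearization).** Let $E$ be an $(\alpha,K)$-encodable Banach space and let $1\le r<\infty$. There is $\Lambda=\Lambda(\alpha,K,r)$ with the following property. Suppose that $p\neq2$ and that, for some $R$, there are $(R,\Lambda)$-gap maps $f_n:S_p^n\to E$ for all $n$. Then:

1. $S_p$ embeds linearly, with distortion at most $2R+1$, into a space finitely representable in $\ell_r(E)$;
2. the maps $f_n$ have no common nondecreasing upper modulus $\omega$ with $\omega(t)=o(t)$.

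To see the mechanism, consider a large increment $h(Z)=f(Z+X)-f(Z)$. Moving $Z$ by at most one changes $h$ by at most two. Hence the encoding of the normalized increment is almost invariant under short translations.

In Hilbert space, a Fourier comparison extends this almost invariance to long translations disjoint from $X$. This is where $p\ne2$ is used. Expressivity carries the conclusion back to $E$, so mixed differences in disjoint directions are small.

Finally, an identity for $4\times4$ matrices expresses a repeated difference in one direction through mixed differences in disjoint directions. A map with small repeated differences and at most linear growth is close to a linear map.

### 3.4 Schatten classes are coarsely rigid

**Theorem 3.2 (Classification).** For $1\le p,q<\infty$, the following are equivalent:

1. $S_p$ embeds coarsely into some $L_q(\mathcal M)$;
2. $S_p$ embeds uniformly into some $L_q(\mathcal M)$;
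3. $S_p$ is linearly isomorphic to a subspace of some $L_q(\mathcal M)$;
4. $p=2$, or $p=q$, or $q<p<2$.

Table 1 compares this with the commutative classification. Its last row is the principal new range.

**Table 1: Existence of coarse embeddings.**

| Range | $L_p\to L_q$ | $S_p\to$ some $L_q(\mathcal M)$ | Source for $S_p$ |
|---|---|---|---|
| $p=q$ or $p=2$ | yes | yes | elementary |
| $q<p<2$ | yes | yes | Junge (2000) |
| $p>\max\{2,q\}$, $q>1$ | no | no | Mendel & Naor (2008) |
| $p<q=2$ | yes | no | known, see Section 4 |
| $p>2$, $q=1$ | no | no | Theorem 3.2 |
| $p<q$ and $p,q\ne2$ | yes | **no** | Theorem 3.2 |

**Corollary 3.1.** Let $p\neq2$.

1. $S_p$ has no coarse or uniform embedding into a Banach lattice of finite cotype. In particular it has none into any $L_q$.
2. If $p<2$, it has none into an encodable space of type greater than $p$.
3. No snowflake of $S_p$ has a bi-Lipschitz embedding into an encodable space.

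## 4 Related Works

**Obstructions to embeddings.** Aharoni et al. (1985) and Randrianarivony (2006) showed that a Banach space embeds uniformly, respectively coarsely, into Hilbert space exactly when it embeds linearly into $L_0$. Together with Pisier (1978), this excludes $S_p$ for $p<2$. Andoni et al. (2015) used this route for the trace norm. Johnson & Randrianarivony (2006) excluded $\ell_p$ for $p>2$. These are the closest earlier results, and our Lemma A.2 is a version of their Hilbert space arguments. Beyond Hilbert targets, Mendel & Naor (2008) gave the cotype obstruction. The metric $X_p$ inequalities of Naor & Schechtman (2016) restrict snowflake exponents, also for Schatten targets, but do not exclude coarse embeddings with $p<q$.

**Stable spectral maps.** Huang et al. (2024) prove Hölder stability of equivariant soft partitions in the Frobenius norm, with constants that depend on the number of eigenvectors. The vector map in (2) comes from the work of Odell & Schlumprecht (1994) and Chaatit (1995) on spheres of lattices. Chávez-Domínguez extended such homeomorphisms to unitary ideals. Propositions 3.1 and 3.2 put these ingredients in the form we need. Transporting almost invariant vectors by sphere maps goes back to Matoušek (1997), Ozawa (2004) and Bader et al. (2007).

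**Averaging and functional equations.** Making an embedding invariant by averaging is standard (Aharoni et al., 1985; Naor & Peres, 2011; Rosendal, 2017). Our last step combines the arguments of Marchaud (1927) and Hyers (1941). The principle that additivity in all orthogonal frames is restrictive is familiar from Gleason (1957). The new steps are the bound on disjoint mixed differences and the identity of Lemma A.3.

## 5 Conclusion

We have shown that, for $p\ne2$, coarse and uniform embeddings of $S_p$ into encodable spaces can be linearized. This classifies the embeddings of Schatten classes into noncommutative $L_q$ spaces. Two questions are not settled here. For $q<p<2$, the known embedding uses an algebra other than $B(\ell_2)$, and we do not decide whether all of $S_p$ embeds coarsely into the particular space $S_q$. We also do not know whether $S_1$ embeds coarsely into some uniformly convex space that is not encodable.

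## A Deferred Proofs

**Basic conventions.** Let $\mathcal V=\bigcup_nS_p^n$ be the space of real $\mathbb N\times\mathbb N$ matrices with finitely many nonzero entries. Orthogonal matrices acting on $\mathcal V$, including signed permutations, differ from the identity in finitely many entries. The matrix units are $E_{ij}$. We write $\operatorname{Lim}$ for the limit along a fixed free ultrafilter on $\mathbb N$.

**Hilbertian kernels.** A kernel is *Hilbertian* if it equals $\|g(x)-g(y)\|^2$ for some map $g$ into a Hilbert space. By Schoenberg's criterion, such kernels are closed under pointwise limits and averages. If $\kappa$ is Hilbertian and $t>0$, then $e^{-t\kappa}$ is positive definite.

**Difference operators.** For an abelian group $G$, let $\mathbb R[G]$ be the algebra of finite sums $\nu=\sum_ic_i\delta_{X_i}$, with $\delta_X\delta_Y=\delta_{X+Y}$ and $1=\delta_0$. Let $|\nu|_1$ be the sum of the absolute values of the coefficients, and put
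$$D_X=\delta_X-1 .$$
Let $\mathcal I\subset\mathbb R[\mathcal V]$ be the ideal of elements whose coefficients sum to zero.

The auxiliary Lemmas A.1–A.3 are proved independently in Section A.6.

### A.1 Proof of Proposition 3.1

For a unit vector $x$, let $J(x)$ be its norming functional, and put $\beta(x,y)=\langle x-y,J(x)-J(y)\rangle$. Then
$$\beta(x,y)=4-\langle x+y,J(x)+J(y)\rangle .$$
The last pairing is at most $2\|x+y\|$ and at most $2\|J(x)+J(y)\|_*$. Hence, for both the matrix norm and $N$,
$$4c\max\{\|x-y\|,\|J(x)-J(y)\|_*\}^a\le\beta(x,y)\le2\|x-y\|.\tag{3}$$

**Step 1: vectors.** Let $N(x)=N(y)=1$. By sign invariance, $x_iJ(x)_i\ge0$, and $J(x)_i=0$ when $x_i=0$. Also $\|\phi(x)\|_2^2=\langle x,J(x)\rangle=1$. We claim that
$$\tfrac12\beta(x,y)\le\|\phi(x)-\phi(y)\|_2^2\le4\big(\beta(x,y)/(4c)\big)^{1/a}.\tag{4}$$
For the upper bound,
$$\|\phi(x)-\phi(y)\|_2^2\overset{(a)}{\le}2\sum_i\big||x_i|J(x)_i-|y_i|J(y)_i\big|\overset{(b)}{\le}2N(x-y)+2N^*(J(x)-J(y)),$$
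where (a) uses $(s-t)^2\le2\big|s|s|-t|t|\big|$, and (b) uses the triangle inequality and $\sum_i|u_iv_i|\le N(u)N^*(v)$. Now apply (3).

For the lower bound, put $u_i=|x_iJ(y)_i|+|y_iJ(x)_i|$ and $I=\{i:x_iy_i>0\}$. Then $\sum_iu_i\le2$ and $u_i\ge2|\phi(x)_i\phi(y)_i|$. Therefore
$$\langle x,J(y)\rangle+\langle y,J(x)\rangle\ge2\sum_{i\in I}u_i-2\ge4\langle\phi(x),\phi(y)\rangle-2 .$$
Subtracting from $2$ proves (4). This step uses only the sign invariance of $N$.

**Step 2: matrices.** Write $X=U\operatorname{diag}(x)U^*$ and $Y=V\operatorname{diag}(y)V^*$. The matrix with entries $|(U^*V)_{ij}|^2$ is doubly stochastic. By Birkhoff's theorem there is a random permutation matrix $P$ such that, for all real vectors $s,t$,
$$\langle U\operatorname{diag}(s)U^*,V\operatorname{diag}(t)V^*\rangle=\mathbb E\langle s,Pt\rangle .$$
The norming functional of $X$ is $U\operatorname{diag}(J(x))U^*$. Since $\phi$ and $J$ are permutation equivariant,
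$$\|\Phi(X)-\Phi(Y)\|_F^2=\mathbb E\|\phi(x)-\phi(Py)\|_2^2,\qquad\beta(X,Y)=\mathbb E\,\beta(x,Py).$$
By Jensen's inequality, (4) therefore holds for matrices. Combining it with (3) finishes the proof. ∎

### A.2 Proof of Proposition 3.2

(1) Finite matrices are dense, so the Hermitian part of the ideal is encodable by Proposition 3.1 and Lemma A.1(1). The map $X\mapsto\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)$ embeds the ideal into its Hermitian part with distortion at most $2$. Apply Lemma A.1(2).

(2) We use three standard facts (Lindenstrauss & Tzafriri, 1979, Chapter 1).

- A lattice of finite cotype can be renormed to be $s$-concave with constant one, for some $s<\infty$.
- Its finite-dimensional subspaces embed almost isometrically into finite-dimensional sublattices of its bidual.
- A lattice that is $2$-convex and $2s$-concave with constants one, and its dual, have moduli of convexity of power type, with constants depending only on $s$.

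By Lemma A.1 it suffices to encode, with parameters depending only on $s$, a sign-invariant norm $N$ on $\mathbb R^d$ that is $s$-concave with constant one. The third fact applies to $N'(z)=N(z^2)^{1/2}$, so (3) and (4) encode $N'$. The map $x\mapsto z=\operatorname{sgn}(x)|x|^{1/2}$ takes the sphere of $N$ to that of $N'$ and satisfies
$$\tfrac12N'(z-z')^2\le N(x-x')\le2N'(z-z').$$
Composing the two maps gives an encoding of $N$.

(3) Ricard (2015) proved that, for every $\mathcal M$ and $1\le s,t<\infty$, the map $u|x|\mapsto u|x|^{s/t}$ is $\min\{1,s/t\}$-Hölder from the unit ball of $L_s(\mathcal M)$ to $L_t(\mathcal M)$. Here $u|x|$ is the polar decomposition. The maps for $(s,t)=(q,2)$ and $(2,q)$ are mutually inverse, which gives (1). ∎

### A.3 Proof of Theorem 3.1

Below, $C$ denotes constants depending only on $\alpha,K,r$. We choose $\Lambda$ at the end.

**Step 1: an invariant seminorm.** Choose a countably valued Borel map $\pi_n$ on $S_p^n$ with $\|\pi_n(X)-X\|_p\le1/4$. Replace $f_n(X)$ by $f_n(\pi_n(X/2))$. The new maps are countably valued Borel $(2R+1,\Lambda)$-gap maps. A common sublinear upper modulus, if there was one, remains sublinear.

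For $\mu=\sum_ic_i\delta_{X_i}\in\mathcal I$, define
$$\|\mu\|=\operatorname*{Lim}_{n}\operatorname*{Lim}_{M}\Big(\mathbb E\Big\|\sum_ic_if_n(Z+UX_iV)\Big\|^r\Big)^{1/r}.$$
Here $U,V$ are Haar distributed on $O(n)$, the matrix $Z$ is uniform in $[-M,M]^{n\times n}$, and the three are independent. Since $\sum_ic_i=0$, subdividing segments bounds the inner norm by $\sum_i|c_i|\lceil\|X_i\|_p\rceil$. So this is a finite seminorm. It has the following properties.

- **(P1)** $\|\delta_Y\mu\|=\|\mu\|$. Hence $\|\nu\mu\|\le|\nu|_1\|\mu\|$ for all $\nu\in\mathbb R[\mathcal V]$.
- **(P2)** $\|\mu\|$ is unchanged when every $X_i$ is replaced by $U_0X_iV_0$, with $U_0,V_0$ orthogonal.
- **(P3)** $\|D_X\|\le1$ if $\|X\|_p\le1$, and $\|D_X\|\ge\Lambda$ if $\|X\|_p\ge2R+1$.
- **(P4)** The completion $\mathcal F$ of $\mathcal I$ modulo null vectors is finitely representable in $\ell_r(E)$.

For (P1), given $U,V$, the total variation distance between $Z$ and $Z+UYV$ tends to zero as $M\to\infty$, uniformly in $U,V$. Property (P2) is invariance of Haar measure, and (P3) holds before averaging. For (P4), the definition places $\mathcal F$ isometrically in an iterated ultraproduct of spaces $L_r(E)$.

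Since $D_{X+Y}=\delta_YD_X+D_Y$, we also have
$$\|D_{X+Y}\|\le\|D_X\|+\|D_Y\|,\qquad\|D_X\|\le\lceil\|X\|_p\rceil.\tag{5}$$

**Step 2: disjoint directions.** By (P4) and Lemma A.1, $\mathcal F$ has an encoding $\Phi$ whose parameters $(\alpha',K')$ depend only on $\alpha,K,r$. Put $\gamma=1-\alpha'^2\in(0,1)$. We claim that
$$\|D_XD_Y\|\le C\|D_X\|^\gamma\qquad\text{for disjoint }X,Y.\tag{6}$$
If $p<2$, we assume for the moment that $\|Y\|_F\le1$.

Put $b=\|D_X\|$. If $b=0$, then (6) follows from (P1), so let $b>0$. By (P2), we may assume that $X\in S_p^k$ and that $Y$ belongs to the space $\mathcal V'$ of matrices supported in the rows and columns beyond $k$. This space is a copy of $\mathcal V$.

Let $\Gamma$ be the group of maps $Z\mapsto PZQ+Z_0$ of $\mathcal V'$, where $Z_0\in\mathcal V'$ and $P,Q$ are signed permutations of the indices beyond $k$. It has an abelian normal subgroup with locally finite quotient. So it is amenable as a discrete group.

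The vectors $h(Z)=\delta_ZD_X/b$ lie on the unit sphere of $\mathcal F$. Their distances
$$\|h(Z)-h(Z')\|=\|D_{Z-Z'}D_X\|/b$$
are $\Gamma$-invariant by (P1) and (P2), because $PXQ=X$. Average $\|\Phi(h(gZ))-\Phi(h(gZ'))\|^2$ over $g\in\Gamma$ with a right-invariant mean. The result is a Hilbertian kernel $\psi(Z-Z')$, invariant under signed permutations, such that
$$K'^{-2}\big(\|D_ZD_X\|/b\big)^{2/\alpha'}\le\psi(Z)\le K'^2\big(\|D_ZD_X\|/b\big)^{2\alpha'}.\tag{7}$$
If $\|Z\|_p\le1$, then $\|D_ZD_X\|\le2\|D_Z\|\le2$, so $\psi(Z)\le K'^2(2/b)^{2\alpha'}$. Hence
$$\|D_YD_X\|\overset{(a)}{\le}b\,\big(K'^2\psi(Y)\big)^{\alpha'/2}\overset{(b)}{\le}b\,(C_0K'^4)^{\alpha'/2}(2/b)^{\alpha'^2}=Cb^\gamma,$$
where (a) is the lower bound in (7) and (b) is Lemma A.2. This proves the claim.

We now remove the restriction on $Y$ when $p<2$. Let $\iota_N(X)=N^{-1/p}X\otimes I_N$. This is a linear isometry of $(\mathcal V,\|\cdot\|_p)$. It preserves disjointness and takes orthogonal changes of basis to orthogonal changes of basis. Moreover,
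$$\|\iota_NY\|_F=N^{1/2-1/p}\|Y\|_F\longrightarrow0 .$$
Replace the seminorm of $\sum_ic_i\delta_{X_i}$ by $\operatorname{Lim}_N\|\sum_ic_i\delta_{\iota_NX_i}\|$, and redefine $\mathcal F$ accordingly. Then (P1)–(P4) and (5) persist, and (6) holds for all disjoint pairs with the same constant.

**Step 3: repeated directions.** Fix the identity given by Lemma A.3,
$$D_{E_{11}}^m=\sum_{j=1}^s\nu_jD_{A_j}D_{B_j}.$$
Its data are absolute constants. For $X\in S_p^k$, apply the algebra homomorphism induced by $A\mapsto A\otimes X$. It sends $E_{11}$ to $X$ and preserves disjointness. Thus
$$\|D_X^m\|\overset{(a)}{\le}C\sum_j|\nu_j|_1\|D_{A_j\otimes X}\|^\gamma\overset{(b)}{\le}C\|D_X\|^\gamma.\tag{8}$$
Here (a) uses (P1) and (6). For (b), write $A_j\otimes X$ as a sum of boundedly many matrices $\pm E_{uv}\otimes X$. Each is obtained from $X$ by signed permutations of rows and columns, so (P2) and (5) apply.

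**Step 4: the linear map.** Suppose that $\ell\ge1$ and that $\|D_X^{\ell+1}\|\le C\|D_X\|^\gamma$ for all $X$. Since $D_{2X}=D_X(1+\delta_X)$,
$$2^{-\ell}D_{2X}^\ell-D_X^\ell=\frac12D_X^{\ell+1}\sum_{i=0}^{\ell-1}\Big(\frac{1+\delta_X}2\Big)^i .$$
Put $w_j=2^{-j\ell}D_{2^jX}^\ell$. Apply this identity to $2^jX$, and use (P1) and $\|D_{2^jX}\|\le2^j\|D_X\|$. We obtain
$$\|w_{j+1}-w_j\|\le C\,2^{-j(\ell-\gamma)}\|D_X\|^\gamma .$$
As $\gamma<1$, the sequence converges in $\mathcal F$, and
$$\big\|D_X^\ell-\lim_jw_j\big\|\le C\|D_X\|^\gamma.\tag{9}$$
If $\ell\ge2$, the limit is zero, because $\|w_j\|\le2^{\ell-1}2^{-j(\ell-1)}\|D_X\|$. Descending from (8) therefore gives
$$\|D_X^2\|\le C\|D_X\|^\gamma.\tag{10}$$
The case $\ell=1$ of (9) now defines a map $T:\mathcal V\to\mathcal F$ with
$$T(X)=\lim_j2^{-j}D_{2^jX},\qquad\|T(X)-D_X\|\le C_1\|D_X\|^\gamma,\tag{11}$$
where $C_1$ depends only on $\alpha,K,r$.

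To see that $T$ is additive, use
$$D_{X+Y}-D_X-D_Y=D_{(X+Y)/2}^2-\delta_YD_{(X-Y)/2}^2 .$$
At $(2^jX,2^jY)$, the right side has norm $O(2^{j\gamma})$ by (10) and (5). Dividing by $2^j$ and passing to the limit gives $T(X+Y)=T(X)+T(Y)$. By (5), $\|T(X)\|\le\|X\|_p$. So $T$ is continuous, hence linear.

Finally choose $\Lambda=\max\{2,(2C_1)^{1/(1-\gamma)}\}$. If $\|X\|_p=2R+1$, then $\|D_X\|\ge\Lambda$, and (11) gives $\|T(X)\|\ge\|D_X\|/2\ge1$. By homogeneity,
$$\frac{\|X\|_p}{2R+1}\le\|T(X)\|\le\|X\|_p\qquad(X\in\mathcal V).$$
Extending $T$ to $S_p$ proves the first assertion. A common sublinear upper modulus would give $\|D_{2^jX}\|=o(2^j)$ and hence $T=0$. This proves the second. ∎

### A.4 Proof of Theorem 3.2

Assume (4). If $p=q$ there is nothing to prove. If $p=2$, then $S_2$ is a Hilbert space and embeds as a row of $S_q$. If $q<p<2$, then $S_p$ is isomorphic to a subspace of some $L_q(\mathcal M)$ by Junge (2000); see also Pisier & Xu (2003). So (3) holds, and (3) implies (1) and (2).

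Now assume (1) or (2), with $p\ne2$. Apply Proposition 3.2(3) and Theorem 3.1 with $r=q$. The space $\ell_q(L_q(\mathcal M))$ is a noncommutative $L_q$ space, and so are its ultrapowers (Raynaud, 2002). Restricting to diagonal matrices, we obtain a real-linear embedding $T$ of $\ell_p$ into some $L_q(\mathcal N)$.

This space has type $\min\{2,q\}$ and cotype $\max\{2,q\}$ (see Pisier & Xu, 2003). Therefore $\min\{2,q\}\le p\le\max\{2,q\}$, and it remains to exclude $2<p<q$.

The map
$$x+iy\mapsto\big(Tx+iTy,\ (Tx)^*+i(Ty)^*\big)$$
is a complex-linear embedding of complex $\ell_p$ into $L_q(\mathcal N\oplus\mathcal N)$. For $q>2$, every closed subspace of a noncommutative $L_q$ space is either isomorphic to a Hilbert space or contains a copy of $\ell_q$ (Raynaud & Xu, 2003). Neither holds for $\ell_p$ with $2<p<q$. ∎

### A.5 Proof of Corollary 3.1

(1) If $E$ is a lattice of finite cotype, then so is $\ell_2(E)$. In such a lattice, independent random signs satisfy
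$$\mathbb E\Big\|\sum_{i,j}\varepsilon_i\varepsilon'_jx_{ij}\Big\|\asymp\mathbb E\Big\|\sum_{i,j}\varepsilon_{ij}x_{ij}\Big\|,$$
with constants independent of the finite family $(x_{ij})$ (Pisier, 1978). By Proposition 3.2(2) and Theorem 3.1 with $r=2$, an embedding would transfer this equivalence to $S_p$. Take $x_{ij}=E_{ij}$ for $i,j\le n$. The left side is $n$, and the right side is of order $n^{1/2+1/p}$. This forces $p=2$.

(2) The space $\ell_2(E)$ has the same type as $E$, whereas $\ell_p\subset S_p$ has no type greater than $p$. Apply Theorem 3.1 with $r=2$.

(3) Such a map would be a coarse embedding with upper modulus $O(t^\theta)$. This contradicts the second assertion of Theorem 3.1. ∎

### A.6 Auxiliary results

**Lemma A.1 (Permanence of encodability).**

1. If every finite-dimensional subspace of $F$ embeds almost isometrically into $(\alpha,K)$-encodable spaces, then $F$ is $(\alpha,K)$-encodable.
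2. Encodability is preserved by isomorphisms.
3. If $E$ is $(\alpha,K)$-encodable, then $\ell_r(E)$ is encodable with parameters depending only on $\alpha,K,r$.

*Proof.* (1) For a $(1+\epsilon)$-embedding $S$ of a finite-dimensional subspace, consider the kernel $\|\Phi(Sx/\|Sx\|)-\Phi(Sy/\|Sy\|)\|^2$. Take a pointwise ultralimit as the subspace increases and $\epsilon\to0$. The limit is Hilbertian, and its square root satisfies (1).

(2) Radial projection between the spheres of equivalent norms is bi-Lipschitz.

(3) Composing with the feature map of the kernel $e^{-\|u-v\|^2}$, we may assume that $\Phi$ takes unit values. This changes only $K$.

For unit vectors $x,y\in\ell_r(E)$, write $x_i=s_i^{1/r}\hat x_i$ and $y_i=t_i^{1/r}\hat y_i$. Here $s,t$ are probability vectors and $\hat x_i,\hat y_i$ are unit vectors. Define $\widetilde\Phi(x)=(\sqrt{s_i}\,\Phi(\hat x_i))_i$, and put $m_i=\min\{s_i,t_i\}$. Then
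$$\|\widetilde\Phi(x)-\widetilde\Phi(y)\|^2=\sum_i(\sqrt{s_i}-\sqrt{t_i})^2+\sum_i\sqrt{s_it_i}\,\|\Phi(\hat x_i)-\Phi(\hat y_i)\|^2 .$$
The triangle inequality gives, with constants depending only on $r$,
$$\|x-y\|^r\asymp\sum_i|s_i^{1/r}-t_i^{1/r}|^r+\sum_im_i\|\hat x_i-\hat y_i\|^r .$$

Call two bounded quantities *comparable* if each is at most a constant times a positive power of the other. The first sums in the two displays are comparable to $\|s-t\|_1$. Indeed, for $a\ge1$ and $\eta=\sum_i|s_i^{1/a}-t_i^{1/a}|^a$, Hölder's inequality gives $\eta\le\|s-t\|_1\le2a\,\eta^{1/a}$.

Next, $0\le\sqrt{s_it_i}-m_i\le|s_i-t_i|$. Also, by Jensen's inequality, any two positive moments of a bounded nonnegative sequence under the weights $m_i$ are comparable. Together with (1), this shows that both displays are comparable to
$$\|s-t\|_1+\sum_im_i\|\hat x_i-\hat y_i\|.$$
All constants and powers depend only on $\alpha,K,r$. ∎

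**Lemma A.2 (Short translations control long ones).** Let $\psi(X-Y)$ be a Hilbertian kernel on $\mathcal V$, invariant under signed permutations of rows and of columns. Suppose that $\psi(X)\le\epsilon$ whenever $\|X\|_p\le1$. Then $\psi(Y)\le C_0\epsilon$, with $C_0$ absolute, in each of these cases:

- $p>2$ and $Y\in\mathcal V$ is arbitrary;
- $p<2$ and $\|Y\|_F\le1$.

*Proof.* Since $\sqrt\psi$ is subadditive,
$$\psi(X)\le(1+\|X\|_p)^2\epsilon.\tag{12}$$
Let $\zeta$ equal $0$ with probability $1/2$, and $\pm1$ with probability $1/4$ each. Its characteristic function is $\cos^2(t/2)$, which is at most $e^{-t^2/4}$ for $|t|\le\pi$.

If $p>2$, let $W$ be an $n\times n$ matrix of independent copies of $\zeta$. If $p<2$, let $W=uv^\top$, where the entries of $u,v\in\mathbb Z^n$ are independent copies of $\zeta$. We claim that, for an absolute $c_0>0$ and all $\Theta\in[-\pi,\pi]^{n\times n}$,
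$$\mathbb E\,(1-\cos\langle\Theta,W\rangle)\ge c_0\min\{1,\|\Theta\|_F^2\}.\tag{13}$$

For $p>2$, the left side is at least $1-e^{-\|\Theta\|_F^2/4}\ge\frac15\min\{1,\|\Theta\|_F^2\}$.

For $p<2$, let $\theta_i$ be the rows of $\Theta$, and put
$$H_i=\sin^2(\langle\theta_i,v\rangle/2),\quad H=\sum_iH_i,\quad\tau_i=\min\{1,\|\theta_i\|_2^2\},\quad\tau=\sum_i\tau_i .$$
Averaging over $u$ gives $\mathbb E_u\cos\langle\Theta,W\rangle=\prod_i(1-H_i)\le e^{-H}$. The estimate for independent entries gives $\mathbb EH_i\ge\tau_i/10$. Since $\mathbb E\langle\theta_i,v\rangle^4\le3\|\theta_i\|_2^4$, we also have $\mathbb EH_i^2\le\tau_i^2$. Thus $\mathbb EH\ge\tau/10$ and $\mathbb EH^2\le\tau^2$. By the Paley–Zygmund inequality, $H\ge\tau/20$ with probability at least $1/400$. As $\tau\ge\min\{1,\|\Theta\|_F^2\}$, this proves (13).

Now let $A\in\mathbb Z^{n\times n}$ satisfy $\|A\|_F\le n$, and let $P,Q$ be independent uniform signed permutations of size $n$. The entries of $PAQ$ are centered and uncorrelated, with variance at most one. So
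$$\mathbb E\,(1-\cos\langle\Theta,PAQ\rangle)\le2\min\{1,\|\Theta\|_F^2\}\le\frac2{c_0}\,\mathbb E\,(1-\cos\langle\Theta,W\rangle).\tag{14}$$
For $\sigma,t>0$, Bochner's theorem gives a probability measure $\nu$ on $[-\pi,\pi]^{n\times n}$ with
$$1-e^{-t\psi(\sigma B)}=\int(1-\cos\langle\Theta,B\rangle)\,d\nu(\Theta)\qquad(B\in\mathbb Z^{n\times n}).$$
Integrate (14), divide by $t$, and let $t\to0$. Invariance of $\psi$ and (12) yield
$$\psi(\sigma A)\le\frac2{c_0}\,\mathbb E\,\psi(\sigma W)\le\frac{2\epsilon}{c_0}\,\mathbb E\,(1+\sigma\|W\|_p)^2.\tag{15}$$

Take $\sigma=\max\{1,\|Y\|_F\}/n$, and obtain $A$ by rounding the entries of $Y/\sigma$ toward zero. Then $\|A\|_F\le n$. Since the support of $Y$ is fixed, $\|Y-\sigma A\|_p\le1$ for large $n$.

If $p<2$, then $\sigma=1/n$ and $\sigma\|W\|_p\le1$. If $p>2$, the standard bound $\mathbb E\|W\|_{\mathrm{op}}^2=O(n)$ gives $\sigma^2\,\mathbb E\|W\|_p^2=O_Y(n^{2/p-1})\to0$. In both cases the last expectation in (15) is at most $4$ for large $n$. Therefore
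$$\psi(Y)\le2\psi(\sigma A)+2\epsilon\le(16/c_0+2)\,\epsilon.\qquad∎$$

**Lemma A.3 (Disjoint differences generate a repeated difference).** There are an integer $m\ge2$, finitely many disjoint pairs $A_j,B_j\in\mathbb Z^{4\times4}$, and elements $\nu_j\in\mathbb R[\mathbb Z^{4\times4}]$ such that
$$D_{E_{11}}^m=\sum_j\nu_jD_{A_j}D_{B_j}.$$

*Proof.* Let $\mathcal J$ be the ideal generated by the products $D_AD_B$ with $A,B$ disjoint. The radical of an ideal is the intersection of the prime ideals containing it. So it suffices to show that every prime $\mathfrak p\supset\mathcal J$ contains $D_{E_{11}}$.

The set $G=\{A:\delta_A\equiv1\bmod\mathfrak p\}$ is a subgroup of $\mathbb Z^{4\times4}$. Since $\mathfrak p$ is prime, $G$ contains at least one member of every disjoint pair.

Suppose that $E_{11}\notin G$. Then $G$ contains every integer matrix supported on $\{2,3,4\}\times\{2,3,4\}$. In the quotient $\mathbb Z^{4\times4}/G$, let $g_1\ne0$ be the class of $E_{11}$. For $i=2,3,4$, let $g_i$ be the class of $E_{1i}+E_{i1}$. If $u=(1,u_2,u_3,u_4)^\top$ is an integer vector, the class of $uu^\top$ is
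$$g_1+u_2g_2+u_3g_3+u_4g_4 .$$
We find orthogonal vectors $u,u'$ for which both classes are nonzero.

*Case 1: $g_i=0$ for some $i\ge2$.* Take $u=e_1+e_i$ and $u'=e_1-e_i$. Both classes equal $g_1$.

*Case 2: $g_2,g_3,g_4\ne0$.* Since $g_3\ne0$, some $s\in\{0,1\}$ satisfies $g_1+g_2+sg_3\ne0$. Since $g_4\ne0$, some $s'\in\{0,1\}$ satisfies $g_1-g_2+s'g_4\ne0$. Take $u=(1,1,s,0)^\top$ and $u'=(1,-1,0,s')^\top$.

In either case $uu^\top$ and $u'u'^\top$ are disjoint, and neither belongs to $G$. This is a contradiction. Hence a power of $D_{E_{11}}$ lies in $\mathcal J$, and we may raise the exponent to be at least $2$. ∎

## B Why Does the Commutative Construction Fail?

### B.1 Lifting the scalar embedding loses distances

For $p<q$, Mendel & Naor (2004) use a curve $h:\mathbb R\to L_q$ with $h(0)=0$ and $\|h(s)-h(t)\|_q^q=|s-t|^p$. Applied coordinatewise, it embeds a snowflake of $\ell_p$ into $\ell_q(L_q)$.

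One could try to apply $h$ to eigenvalues instead. For unit vectors $u,v$, let $X=tuu^\top$ and $Y=tvv^\top$ with $t>0$. Their images in $L_q(S_q)$ are at distance
$$t^{p/q}\|uu^\top-vv^\top\|_q\le t^{p/q-1}\|X-Y\|_p .$$
Let $t\to\infty$ and $v\to u$, keeping $\|X-Y\|_p$ fixed. The image distance tends to zero, so the lifted map is not a coarse embedding.

### B.2 Why Theorem 3.1 has no analogue for $\ell_p$

The coordinatewise map is exactly additive on disjointly supported vectors. It therefore satisfies the analogue of (6), although it is far from linear. The step that fails is Lemma A.3. Among diagonal integer matrices, the proper subgroup $\{A:A_{11}=0\}$ contains a member of every disjoint pair. The rotated pairs $uu^\top,u'u'^\top$ rule out such a subgroup for full matrices.
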